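\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}

\title{A Short Proof of Stability for Greedy\\ Quantization of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lybrand and Saab that greedy path-following quantization of a single layer is stable on Gaussian data. We compare the greedy choice with rounding the current weight up or down, and then run one induction. This yields their bound on the quantization error with explicit constants, a smaller logarithmic factor, and no separation between the weights and the alphabet. Their bound on the relative error follows, with at least the probability that their argument supplies. The higher probability printed in their statement of that bound is not attainable, as we show by an example.
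\end{abstract}

\noindent\textbf{Keywords:} quantization, neural networks, drift analysis, vector balancing

\section{Introduction}

A trained neural network is much cheaper to store and to evaluate once its weights are restricted to a few values. Greedy path-following quantization (GPFQ), introduced by \citet{LS}, carries out this restriction without retraining. Given a neuron $w\in[-1,1]^{N_0}$ and a data matrix $X\in\R^{m\times N_0}$, it makes one pass over the weights and returns $q\in\{-1,0,1\}^{N_0}$ with $Xq\approx Xw$.

The main theorem of Lybrand and Saab explains why this works for wide layers. Suppose the entries of $X$ are independent $\Nc(0,\sigma^2)$ variables and every weight is more than $\varepsilon$ away from $\{-1,0,1\}$. With constants depending on $\varepsilon$, their Theorem 14 gives
\begin{equation}\label{eq:LSabs}
\|Xw-Xq\|_2\lesssim \sigma m\log N_0
\quad\text{with probability at least } 1-Ce^{-cm\log N_0},
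\end{equation}
and their Theorem 2 divides by $\|Xw\|_2$ to conclude that, with high probability,
\begin{equation}\label{eq:LSrel}
\frac{\|Xw-Xq\|_2}{\|Xw\|_2}\lesssim\frac{\sqrt m\,\log N_0}{\|w\|_2}.
\end{equation}
The algorithm takes three lines to state, and it is natural to ask for a proof on a similar scale.

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{eq:LSabs} and \eqref{eq:LSrel} in Theorem \ref{thm:main}, for all weights in $[-1,1]$. The argument consists of expanding a square (Lemma \ref{lem:step}), elementary facts about one Gaussian vector (Lemma \ref{lem:gauss}), and an induction (Theorem \ref{thm:core}). It never determines which letter the algorithm selects, and it does not truncate the data.
\item We correct the probability attached to \eqref{eq:LSrel}. Theorem 2 of \citet{LS} prints the failure probability $Ce^{-cm\log N_0}$, but its proof spends a further $2e^{-cm}$ on bounding $\|Xw\|_2$ from below. We do not prove \eqref{eq:LSrel} with the printed probability, because that statement is false (Proposition \ref{prop:sharp}). We reduce the extra term to $(e\log N_0)^{-m/2}$, whose exponent has the correct order for each fixed $m$.
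\end{itemize}

\section{Notation}

The letters $C,c$ stand for positive constants, and $x\lesssim y$ means $x\le Cy$. Logarithms are natural. We write $X_t\in\R^m$ for the $t$-th column of $X$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\1_G$ for the indicator of $G$. The elements of the alphabet $\{-1,0,1\}$ are called letters.

\section{Background}

\citet{LS} control an exponential moment of the squared error by the drift method of \citet{Hajek}. To verify the drift condition they truncate the columns and identify the set of columns on which each letter is selected. These sets are built from balls and their complements. Most of the proof is spent cutting them into pieces and estimating a Gaussian integral over each piece.

The simplest earlier proof that we know is due to \citet{ZZS}. They removed the separation hypothesis, replaced $\log N_0$ by its square root, and treated general alphabets and other data models. They start from the closed form of the quantizer and bound the exponential moment by a maximum of two expressions, one of which involves the angle between the new column and the current error. They then average over this angle, with a separate proof for Gaussian data. In our setting their result is
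\[
\P\big(\|Xw-Xq\|_2^2\ge 4p\,\sigma^2m^2\log N_0\big)\lesssim \sqrt m\,N_0^{-p},\qquad p=1,2,\dots
\]
At the error level in \eqref{eq:LSabs} this gives a failure probability of order $\sqrt m\,e^{-c\log^2N_0}$, which does not recover \eqref{eq:LSabs} when $m\gg\log N_0$. Our proof needs neither the closed form nor the angle, and it recovers \eqref{eq:LSabs} for every $m$. Related guarantees for different algorithms appear in \citet{MS} and \citet{SPFQ}.

Two ideas below are borrowed. The recursion for the exponential moment is Hajek's, and both earlier proofs use a version of it. The source of the drift comes from online vector balancing, where each incoming random vector receives a sign. \citet[Section 4]{ANSV} observed that if a bounded vector is signed against the current sum, then the squared norm of the sum never increases by much, and when the sum is large it decreases with constant probability by a multiple of the norm. \citet{BS} combine the same dichotomy, for other potentials, with Hajek's theorem. The corresponding computation of the mean drift, which predicts an error of order $m$, is recorded in the introduction of \citet{Wengiel}. What we add is the observation that the two letters on either side of a weight can serve as the two signs, however unequal their distances from that weight.

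\section{Algorithm and Intuition}

GPFQ starts from $u_0=0\in\R^m$ and, for $t=1,\dots,N_0$, sets
\begin{equation}\label{eq:gpfq}
q_t=\argmin_{p\in\{-1,0,1\}}\|u_{t-1}+(w_t-p)X_t\|_2^2,
\qquad u_t=u_{t-1}+(w_t-q_t)X_t.
\end{equation}
For definiteness, ties go to the smallest letter. Summing over $t$ gives $u_{N_0}=Xw-Xq$.

Rounding $w_t$ up and rounding it down move the error in opposite directions along $X_t$. So one of the two moves does not point outward, and it increases the squared error by at most $\|X_t\|_2^2$. Moreover, one of the two moves has a coefficient of size at least $1/2$, and for Gaussian $X_t$ that move points well inward with constant probability. The greedy choice is at least as good as either move.

\begin{lemma}\label{lem:step}
For every $u\in\R^m$ and $\omega\in[-1,1]$ there is a unit vector $v$ such that, for all $x\in\R^m$,
\[
\min_{p\in\{-1,0,1\}}\|u+(\omega-p)x\|_2^2
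\le \|u\|_2^2+\|x\|_2^2-\|u\|_2\,\1_{\{\langle x,v\rangle\ge1\}}.
\]
\end{lemma}

\begin{proof}
Since $\omega$ lies between two consecutive letters, two of the numbers $\omega-p$, say $a$ and $b$, satisfy $ab\le0$ and $|a|+|b|=1$. Name them so that $|a|\ge1/2$, and choose a unit vector $v$ with $au=-|a|\,\|u\|_2\,v$. For $d\in\{a,b\}$,
\[
\|u+dx\|_2^2\le\|u\|_2^2+\|x\|_2^2+2d\langle x,u\rangle .
\]
As $ab\le0$, the last term is nonpositive for at least one choice of $d$. If $\langle x,v\rangle\ge1$, then for $d=a$ it equals $-2|a|\,\|u\|_2\langle x,v\rangle\le-\|u\|_2$.
\end{proof}

\section{Main Results}

Our main result follows from the tail bound
\begin{equation}\label{eq:tail}
\P\big(\|u_t\|_2^2\ge 20\sigma^2m(24m+s)\big)\le e^{-s},\qquad s\ge0,\quad 0\le t\le N_0,
\end{equation}
which we derive from Lemma \ref{lem:step} in Theorem \ref{thm:core}.

\begin{theorem}\label{thm:main}
Let $N_0\ge2$ and let $X\in\R^{m\times N_0}$ have independent columns $X_t\sim\Nc(0,\sigma^2I_m)$. Let $w\in[-1,1]^{N_0}$ be nonzero and independent of $X$, and let $q$ be given by \eqref{eq:gpfq}. With probability at least $1-e^{-m\log N_0}$,
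\begin{equation}\label{eq:abs}
\|Xw-Xq\|_2\le 27\,\sigma m\sqrt{\log N_0}.
\end{equation}
With probability at least $1-e^{-m\log N_0}-(e\log N_0)^{-m/2}$,
\begin{equation}\label{eq:rel}
\frac{\|Xw-Xq\|_2}{\|Xw\|_2}\le 74\,\frac{\sqrt m\,\log N_0}{\|w\|_2}.
\end{equation}
\end{theorem}

\begin{proof}
Take $s=m\log N_0$ in \eqref{eq:tail}. Since $20(24+\log N_0)\le27^2\log N_0$ for $N_0\ge2$, this gives \eqref{eq:abs}. Conditionally on $w$, the vector $Xw/(\sigma\|w\|_2)$ is standard Gaussian. By Lemma \ref{lem:gauss}(iii) with $\eta=1/(e\sqrt{\log N_0})$,
\[
\|Xw\|_2>\frac{\sigma\sqrt m\,\|w\|_2}{e\sqrt{\log N_0}}
\]
outside an event of probability at most $(e\log N_0)^{-m/2}$. Dividing, and using $27e<74$, gives \eqref{eq:rel}.
\end{proof}

\begin{remark}
Since $(e\log N_0)^{-m/2}\le e^{-0.3m}$, Theorem \ref{thm:main} contains \eqref{eq:LSrel} with the failure probability $Ce^{-cm\log N_0}+2e^{-cm}$ that the original argument gives. At that level of confidence no logarithm is needed. Taking $s=m$ and $\eta=1/e$ in the same proof bounds the relative error by $61\sqrt m/\|w\|_2$ with probability at least $1-2e^{-m/2}$.
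\end{remark}

\begin{remark}
The bound \eqref{eq:tail} also contains the full tail estimate in Theorem 14 of \citet{LS}. For $t\ge1$, that theorem bounds $\P(\|u_t\|_2^2>\alpha)$ by a quantity no smaller than $e^{\lambda'(\beta-\alpha)}$, where $\lambda'=c/(\sigma^2m\log N_0)$ and $\beta\ge C\sigma^2m^2\log^2N_0$ for suitable constants. Choose $c\le(\log2)/20$ and $C\ge1000$, so that $\lambda'\le1/(20\sigma^2m)$ and $\beta\ge480\sigma^2m^2$. The estimate is trivial for $\alpha<\beta$, and for $\alpha\ge\beta$ we get from \eqref{eq:tail} that
\[
\P(\|u_t\|_2^2>\alpha)\le\exp\Big(\frac{480\sigma^2m^2-\alpha}{20\sigma^2m}\Big)\le e^{\lambda'(\beta-\alpha)}.
\]
\end{remark}

The next result shows that a second term in the probability of \eqref{eq:rel} cannot be avoided. It plays no part in the proof of Theorem \ref{thm:main}, and we prove it last.

\begin{proposition}\label{prop:sharp}
Fix $m\ge1$ and $K>0$. Let $X$ and $q$ be as in Theorem \ref{thm:main}, with $w=(1/2,\dots,1/2)$. There is $c_{m,K}>0$ such that, for all sufficiently large $N_0$,
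\[
\P\left(\frac{\|Xw-Xq\|_2}{\|Xw\|_2}>K\,\frac{\sqrt m\,\log N_0}{\|w\|_2}\right)\ge c_{m,K}\,(\log N_0)^{-m}.
\]
\end{proposition}

\noindent
These weights satisfy the separation hypothesis with $\varepsilon=1/4$, and the right side eventually exceeds $Ce^{-cm\log N_0}$ for any $C,c>0$. Hence no choice of constants gives \eqref{eq:LSrel} the probability that \eqref{eq:LSabs} has.

\section{Future Work}

Lemma \ref{lem:step} uses only the two letters adjacent to the weight. By rescaling, \eqref{eq:tail} therefore holds with $\sigma\delta$ in place of $\sigma$ for any equispaced alphabet of step $\delta$ whose range contains the weights. Deeper layers seem to need a further idea. There the original and quantized networks supply different columns, so the two rounding moves need not be opposite multiples of one vector, and the columns are no longer independent. It would be interesting to find an equally simple comparison in that setting.

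\section{Proofs: Supporting Lemma}

\begin{lemma}\label{lem:gauss}
Let $g\sim\Nc(0,I_m)$. Then
\begin{enumerate}
\item[(i)] $\E\, e^{\|g\|_2^2/(20m)}\le1.055$;
\item[(ii)] $\P(\langle g,v\rangle\ge1)\ge0.15$ for every unit vector $v$;
\item[(iii)] $\P(\|g\|_2\le\eta\sqrt m)\le(e\eta^2)^{m/2}$ for every $\eta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $\E\, e^{\theta\|g\|_2^2}=(1-2\theta)^{-m/2}$ for $\theta<1/2$. For (i), Bernoulli's inequality gives $(1-\frac1{10m})^{-m/2}\le(9/10)^{-1/2}<1.055$. For (ii), $\langle g,v\rangle$ is standard normal, so the probability is $0.158\ldots$\,. For (iii), Markov's inequality bounds the probability by
\[
e^{m/2}\,\E\, e^{-\|g\|_2^2/(2\eta^2)}=e^{m/2}(1+\eta^{-2})^{-m/2}\le(e\eta^2)^{m/2}.\qedhere
\]
\end{proof}

\section{Proofs: Core Estimates}

\begin{theorem}\label{thm:core}
Let $X_1,\dots,X_{N_0}\sim\Nc(0,\sigma^2I_m)$ be independent, and let $w\in[-1,1]^{N_0}$ be independent of them. Then the iteration \eqref{eq:gpfq} satisfies
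\[
\E\exp\Big(\frac{\|u_t\|_2^2}{20\sigma^2m}\Big)\le e^{24m},\qquad 0\le t\le N_0.
\]
In particular, \eqref{eq:tail} holds.
\end{theorem}

\begin{proof}
By conditioning and scaling, we may take $w$ deterministic and $\sigma=1$. Put $\lambda=1/(20m)$ and $M_t=\E\, e^{\lambda\|u_t\|_2^2}$. Since $X_t$ is independent of $u_{t-1}$, we may fix $u_{t-1}=u$ and average over $X_t$ alone. Lemma \ref{lem:step}, with $\omega=w_t$, gives an event $G=\{\langle X_t,v\rangle\ge1\}$ such that
\[
\|u_t\|_2^2\le\|u\|_2^2+\|X_t\|_2^2-\|u\|_2\1_G .
\]
By Lemma \ref{lem:gauss}, $\E\, e^{\lambda\|X_t\|_2^2}\le1.055$ and $\P(G)\ge0.15$.

If $\|u\|_2<20m$, then $\lambda\|u\|_2^2<20m$, so the average of $e^{\lambda\|u_t\|_2^2}$ is at most $1.055\,e^{20m}$.

If $\|u\|_2\ge20m$, then $e^{-\lambda\|u\|_2}\le1/2$. Since $y/2\le y-1/2$ for $y\ge1$, we obtain
\[
e^{\lambda\|u_t\|_2^2}\le e^{\lambda\|u\|_2^2}\Big(e^{\lambda\|X_t\|_2^2}-\tfrac12\1_G\Big),
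\]
and the average of the bracket is at most $1.055-0.075=0.98$.

Adding the bounds from the two cases and averaging over $u_{t-1}$ gives
\[
M_t\le0.98\,M_{t-1}+1.055\,e^{20m}\le0.98\,M_{t-1}+0.02\,e^{24m},
\]
where we used $e^{4m}>54$. As $M_0=1$, induction yields $M_t\le e^{24m}$. Markov's inequality now gives \eqref{eq:tail}.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. It remains to verify the example.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $\sigma=1$, and write $N=N_0$ and $S_t=X_1+\dots+X_t$, so that $\|Xw\|_2=\|w\|_2\|S_N\|_2/\sqrt N$. The Gaussian density is bounded, so we can choose $r,R>0$, depending only on $m$, such that every ball of radius $2r$ has Gaussian measure at most $1/12$ and $\P(\|X_N\|_2>R)\le1/4$.

Condition on $X_1,\dots,X_{N-1}$. We have $u_N=u_{N-1}+dX_N$ for some $d\in\{-\frac12,\frac12,\frac32\}$. Thus $\|u_N\|_2\le r$ forces $X_N$ into one of three fixed balls of radius at most $2r$. It follows that
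\[
A=\{\|u_N\|_2>r\ \text{ and }\ \|X_N\|_2\le R\}
\]
has conditional probability at least $1/2$.

Let $\eta=r/(2K\sqrt m\log N)$, and take $N$ so large that $\eta\le1$ and $R\le\eta\sqrt N$. The event $B=\{\|S_{N-1}\|_2\le\eta\sqrt N\}$ depends only on $X_1,\dots,X_{N-1}$. The vector $S_{N-1}/\sqrt{N-1}$ is standard Gaussian, with density bounded below on the unit ball, so $\P(B)\ge c_m\eta^m$ for some $c_m>0$. Hence $\P(A\cap B)\ge c_m\eta^m/2=c_{m,K}(\log N)^{-m}$. On $A\cap B$ we have $\|S_N\|_2\le2\eta\sqrt N$, and therefore
\[
\frac{\|Xw-Xq\|_2}{\|Xw\|_2}>\frac{r}{2\eta\|w\|_2}=K\,\frac{\sqrt m\,\log N}{\|w\|_2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem[Aru et~al.(2018)]{ANSV}
J.~Aru, B.~Narayanan, A.~Scott, and R.~Venkatesan.
Balancing sums of random vectors.
\emph{Discrete Analysis}, 2018. arXiv:1610.05221.

\bibitem[Bansal and Spencer(2020)]{BS}
N.~Bansal and J.~H. Spencer.
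On-line balancing of random inputs.
\emph{Random Structures \& Algorithms}, 57(4):879--891, 2020. arXiv:1903.06898.

\bibitem[Hajek(1982)]{Hajek}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with applications.
\emph{Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem[Lybrand and Saab(2021)]{LS}
E.~Lybrand and R.~Saab.
A greedy algorithm for quantizing neural networks.
\emph{Journal of Machine Learning Research}, 22(156):1--38, 2021. arXiv:2010.15979.

\bibitem[Maly and Saab(2023)]{MS}
J.~Maly and R.~Saab.
A simple approach for quantizing neural networks.
\emph{Applied and Computational Harmonic Analysis}, 66:138--150, 2023.

\bibitem[Wengiel(2026)]{Wengiel}
N.~Wengiel.
Online discrepancy for sub-exponential product distributions via regularization.
arXiv:2608.10040, 2026.

\bibitem[Zhang and Saab(2023)]{SPFQ}
J.~Zhang and R.~Saab.
SPFQ: A stochastic algorithm and its error analysis for neural network quantization.
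arXiv:2309.10975, 2023.

\bibitem[Zhang et~al.(2023)]{ZZS}
J.~Zhang, Y.~Zhou, and R.~Saab.
Post-training quantization for neural networks with provable guarantees.
\emph{SIAM Journal on Mathematics of Data Science}, 5(2):373--399, 2023. arXiv:2201.11113.

\end{thebibliography}

\end{document}
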